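# Large deviations of the Hill estimator for heteroscedastic time series with clustered extremes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error probabilities of the Hill estimator based on $k=O(n/\log n)$ upper order statistics are studied in the model for serially dependent, heteroscedastic extremes of Jennessen and Bücher (Extremes 27, 163–184, 2024). The dependence is assumed to be driven by a geometrically $\beta$-mixing Markov chain whose clusters of extremes decay at an exponential rate, as for ARMAX and Gaussian GARCH processes. The logarithmic asymptotics of overestimation are determined for all bounded errors that dominate $k^{-1/2}$ and the bias. They are Gaussian up to an explicit multiple of $k^{-1/3}$ and no further. A fixed relative error $\varepsilon$ has probability $\exp\{-(\kappa+o(1))\sqrt{k\varepsilon}\}$, where $\kappa$ is an explicit functional of the tail process. Under the same conditions, a trimmed Hill estimator has Gaussian moderate deviations and error probabilities that are exponentially small in $k$.

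**Keywords** Hill estimator · Large deviations · Clusters of extremes · Non-stationary extremes · Tail process

**AMS 2000 Subject Classifications** 62G32 · 60F10 · 62M10

## 1 Introduction

Inference on heavy tails commonly rests on a central limit theorem for the Hill estimator $\hat\gamma_n$ of the extreme value index $\gamma$. For data that are neither independent nor stationary, such a theorem is due to Jennessen and Bücher (2024), who joined the heteroscedastic model of Einmahl et al. (2016) with the time series framework of Drees (2000). Its message is that heteroscedasticity has no effect, and that serial dependence merely replaces the number $k$ of order statistics by an effective number $k/\sigma^2$.

A central limit theorem concerns errors of order $k^{-1/2}$. It does not say how unlikely a substantial error is, such as wrongly concluding that a variance is infinite. For i.i.d. data, such errors are exponentially unlikely in $k$; see Cheng (1992), Boucheron and Thomas (2015) and, most recently, Gösgens et al. (2026). We are not aware of a sharp result for clustered extremes.

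The purpose of this paper is to provide one, and to show that no effective sample size describes the effect of clustering. Under the Markov and cluster conditions of Section 2, for $k=O(n/\log n)$ and for bounded $\varepsilon_n$ dominating $k^{-1/2}$ and the bias, we prove that
$$
-\log P\{\hat\gamma_n>\gamma(1+\varepsilon_n)\}\sim\min_{0\le a\le\varepsilon_n}\Big\{\frac{k(\varepsilon_n-a)^2}{2\sigma^2}+\kappa\sqrt{ka}\Big\}.
$$
The second term is the cost of one large cluster. The exponent of a fixed error thus drops from order $k$ to order $\sqrt k$, even in the ARMAX example of Jennessen and Bücher (2024) with an arbitrarily small positive parameter. The loss is caused by the estimator: the trimmed version of Bhattacharya et al. (2019) retains order $k$, and in our examples it can have a smaller variance constant as well.

Two ingredients have predecessors outside extreme value statistics. The competition between a Gaussian term and one large summand is known for i.i.d. sums with Weibull-like tails (Nagaev 1969; Brosset et al. 2022). Square-root exponents are known for the area under an excursion of a random walk (Borovkov et al. 2003; Duffy and Meyn 2014). In particular, the form of $\kappa$ and the optimal path in Lemma 5.3 are those of Duffy and Meyn (2014). Here the logarithm of the series need not be a random walk, and a cluster may start with one jump, end abruptly, or be interrupted by small values. Moreover, the threshold is random and the margins change over time.

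Section 2 contains the assumptions and examples. The deviations of the Hill estimator are described in Section 3, and those of the trimmed estimator in Section 4. Proofs are collected in Section 5.

Limits are for $n\to\infty$ unless stated otherwise, and $a_n\sim b_n$ means $a_n/b_n\to1$.

## 2 Model assumptions

We observe $X_1^{(n)},\dots,X_n^{(n)}$ with continuous c.d.f.s $F_{n,1},\dots,F_{n,n}$. The variables $U_i=F_{n,i}(X_i^{(n)})$ form a stretch of a strictly stationary series $(U_t)_{t\in\mathbb Z}$ whose law does not depend on $n$. Put $Z_t=1/(1-U_t)$.

Let $F$ be a continuous reference c.d.f. that is strictly increasing near infinity, and let $V=(1/(1-F))^{-1}$. The integers $k=k_n$ satisfy $k\to\infty$ and $k=o(n)$.

**(C0) Basic assumptions.** The above setting holds. The scedasis function $c$ is a positive probability density on $[0,1]$ that is Hölder-continuous of order $1/2$.

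**(C1) Regular variation.** The series $(Z_t)$ is regularly varying. That is, given $Z_0>x$, the finite-dimensional laws of $(Z_h/x)_{h\ge0}$ converge as $x\to\infty$ to those of a tail process $Y_h=Y_0\Theta_h$. Here $Y_0$ is standard Pareto and independent of $(\Theta_h)$ (Basrak and Segers 2009).

**(C2) Marginal tails.** There are $\gamma>0$ and a non-increasing function $\Delta$ with $\Delta(t)\to0$ such that, for all large $t$,
$$
\sup_{n,i}\Big|\log\frac{t\{1-F_{n,i}(V(t))\}}{c(i/n)}\Big|\le\Delta(t),\qquad
\sup_{1\le x\le e}\Big|\log\frac{V(tx)}{x^\gamma V(t)}\Big|\le\Delta(t).
$$

**(C3) Beta-mixing.** We have $Z_t=z(\xi_t)$ for a stationary Markov chain $(\xi_t)$ on a standard Borel space whose $\beta$-mixing coefficients decrease exponentially. We write $P_w$ and $E_w$ when $\xi_0=w$.

**(C4) Decay of clusters.** There are a measurable set $\mathcal A$ and a measurable function $v:\mathcal A\to[1,\infty)$ such that $z$ is bounded outside $\mathcal A$, $z\le v$ on $\mathcal A$, and
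$$P(\xi_0\in\mathcal A,\ v(\xi_0)>x)=O(1/x).$$
For $\xi_0\in\mathcal A$, let $0=\tau_0<\tau_1<\cdots$ be the visits to $\mathcal A$, and let $v_m=v(\xi_{\tau_m})$. We require:

(i) The laws of $\tau_1$ and of $v_1/Z_{\tau_1}$ under $P_w$, $w\in\mathcal A$, are tight, and $\sup_{w\in\mathcal A}E_w(v_1/v_0)^\theta<\infty$ for all $\theta\in(0,1)$.

(ii) There is a function $\Lambda:(0,1)\to(-\infty,0)$ such that, for all $\theta\in(0,1)$,
$$
\lim_{m\to\infty}\ \limsup_{v(w)\to\infty}\Big|\frac1m\log E_w(v_m/v_0)^\theta-\Lambda(\theta)\Big|=0 .
$$

Conditions (C0) and (C1) are taken from Jennessen and Bücher (2024). Condition (C2) only says that the tails are uniformly asymptotically proportional and that $V$ is regularly varying; the function $\Delta$ measures the bias. Under their second order conditions (B6) and (B7), one may take for $\Delta(t)$ a multiple of $A(t)+\sup_{s\ge t}|B(s)|$.

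Conditions (C3) and (C4) replace their blocking and moment conditions. One may think of $v$ as a power of the volatility and of $\mathcal A$ as the set where the observation is positive. The function $\Lambda$ is convex by Hölder's inequality. Being negative, it is therefore bounded. It does not depend on the choice of $\xi$, $\mathcal A$ and $v$, as the next result shows.

**Proposition 2.1** *Suppose that (C1), (C3) and (C4) hold. Let $\Theta_{(m)}$ be the $m$th non-zero term of $\Theta_1,\Theta_2,\dots$, or zero if there is none. Then*
$$\Lambda(\theta)=\lim_{m\to\infty}m^{-1}\log E[\Theta_{(m)}^\theta],\qquad\theta\in(0,1).$$

Our results involve two functionals of the tail process. The first is the covariance function of Jennessen and Bücher (2024),
$$
\sigma^2(x,x')=x\wedge x'+\sum_{h\ge1}E\big[x\wedge(x'\Theta_h)+x'\wedge(x\Theta_h)\big],\qquad x,x'\in[0,1].
$$
It is finite by Lemma 5.4 below, and we write $\sigma^2=\sigma^2(1,1)$. The second is
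$$
\kappa=2\Big(-\int_0^1\Lambda(\theta)\,d\theta\Big)^{1/2}\in(0,\infty).
$$

**Example 2.2** Let $X_i^{(n)}=s(i/n)W_i+m(i/n)$, where $s>0$ is Hölder-continuous of order $1/2$, $m$ is bounded, and $(W_t)$ is one of the stationary series below. If $\alpha$ is its tail index, then (C0) and (C2) hold with $\gamma=1/\alpha$ and $c$ proportional to $s^\alpha$.

(a) *ARMAX.* Let $W_t=\max\{\lambda W_{t-1},(1-\lambda)e_t\}$, with $\lambda\in(0,1)$ and i.i.d. standard Fréchet $e_t$. Then (C1) holds with $\Theta_h=\lambda^h$, and (C3) holds with $\xi_t=W_t$ (Berghaus and Bücher 2018).

Take $\mathcal A=(0,\infty)$ and $v=z$, so that $w\vee1\le v(w)\le w+1$. Under $P_w$, the variable $W_m$ is the maximum of $\lambda^mw$ and a Fréchet variable. Hence (C4) holds with $\Lambda(\theta)=\theta\log\lambda$, and
$$
\sigma^2=\frac{1+\lambda}{1-\lambda},\qquad\kappa=\sqrt{2\log(1/\lambda)}.
$$

(b) *GARCH of any order.* Let $W_t=H_t^{1/2}e_t$ with i.i.d. standard normal $e_t$ and
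$$H_t=a_0+\sum_{i=1}^{d_1}a_iW_{t-i}^2+\sum_{i=1}^{d_2}b_iH_{t-i}.$$
Suppose that $d_1,d_2\ge1$, that all coefficients are positive, and that $\sum_{i\ge1}a_i+\sum_{i\ge1}b_i<1$.

The vector $\xi_t$ of the last $d_1\vee d_2$ pairs $(W_i,H_i)$ satisfies (C3) (Boussama et al. 2011). The series is regularly varying, and $x^{\alpha/2}P(H_t>x)$ has a finite positive limit (Basrak et al. 2002; Buraczewski et al. 2016). Condition (C4) is verified in Section 5. For GARCH(1,1),
$$
\kappa^2=4\int_0^1\log\Big(\frac{2}{E(a_1e_1^2+b_1)^{\alpha\theta/2}}-1\Big)\,d\theta .
$$

## 3 Large deviations of the Hill estimator

Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics. Observations below one are replaced by one, so that logarithms are defined. The Hill estimator is
$$
\hat\gamma_n=\frac1k\sum_{j=1}^k\log\frac{X_{n,n-j+1}}{X_{n,n-k}}.
$$
We first show that exponential bounds fail for reasons that do not depend on a Markov structure.

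**Proposition 3.1** *Suppose that (C0)–(C2) hold, that $(U_t)$ is geometrically $\beta$-mixing, and that $\log n=o(k)$. If $P(\Theta_{(m)}>0)>0$ for every $m$, then, for every $\varepsilon>0$,*
$$k^{-1}\log P\{\hat\gamma_n>\gamma(1+\varepsilon)\}\to0.$$

The main result gives the true order and the constant. Put
$$
J_k(\varepsilon)=\min_{0\le a\le\varepsilon}\Big\{\frac{k(\varepsilon-a)^2}{2\sigma^2}+\kappa\sqrt{ka}\Big\}.
$$

**Theorem 3.2** *Suppose that (C0)–(C4) hold and that $k=O(n/\log n)$. Let $\varepsilon_n>0$ be a bounded sequence with*
$$
\sqrt k\,\varepsilon_n\to\infty,\qquad\Delta\big(\tfrac n{2k}\big)=o(\varepsilon_n).\tag{3.1}
$$
*Then*
$$
\log P\{\hat\gamma_n>\gamma(1+\varepsilon_n)\}\sim-J_k(\varepsilon_n).\tag{3.2}
$$
*If in addition $\varepsilon_n\to0$, then*
$$
\log P\{\hat\gamma_n<\gamma(1-\varepsilon_n)\}\sim-\frac{k\varepsilon_n^2}{2\sigma^2}.\tag{3.3}
$$

**Corollary 3.3** *Suppose that (C0)–(C4) hold and that $k=O(n/\log n)$.*

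*(a) For every $\varepsilon>0$,*
$$
\frac1{\sqrt k}\log P\{\hat\gamma_n>\gamma(1+\varepsilon)\}\to-\kappa\sqrt\varepsilon,\qquad
\limsup\frac1k\log P\{\hat\gamma_n<\gamma(1-\varepsilon)\}<0 .
$$

*(b) If $\Delta(\frac n{2k})=o(k^{-1/3})$, then, for every $x>0$,*
$$k^{-1/3}\log P\{\hat\gamma_n>\gamma(1+xk^{-1/3})\}\to-J_1(x).$$
*Moreover, $J_1(x)=x^2/(2\sigma^2)$ if and only if $x\le x_c:=\frac32(\kappa\sigma^2)^{2/3}$.*

Part (a) needs no second order condition. The transition in part (b) is discontinuous: at $x_c$, the minimizer $a$, which represents the contribution of the large cluster, jumps from $0$ to $2x_c/3$. None of the limits involves the scedasis function.

## 4 Estimation with exponentially small error probabilities

The dominating cluster has only of the order $\sqrt k$ members, which suggests limiting the influence of the largest observations. For $p\in(0,1)$ and $k_0=\lfloor pk\rfloor$, let
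$$
\hat\gamma_{n,p}=\frac1{k-k_0}\sum_{j=1}^k\log\frac{X_{n,n-j+1}\wedge X_{n,n-k_0}}{X_{n,n-k}}.
$$
Bhattacharya et al. (2019) introduced this estimator as a protection against outliers in i.i.d. samples. Define
$$
\sigma_p^2=\frac{(1+p)\sigma^2-2\sigma^2(1,p)}{(1-p)^2}.
$$

**Theorem 4.1** *Suppose that (C0)–(C4) hold and that $k=O(n/\log n)$. Fix $p\in(0,1)$. If $\varepsilon_n\to0$ satisfies (3.1), then, for either sign,*
$$
\log P\{\pm(\hat\gamma_{n,p}-\gamma)>\gamma\varepsilon_n\}\sim-\frac{k\varepsilon_n^2}{2\sigma_p^2}.
$$
*For every $\varepsilon>0$,*
$$\limsup k^{-1}\log P(|\hat\gamma_{n,p}-\gamma|>\gamma\varepsilon)<0.$$
*Finally, if $\sum_{h\ge1}P(\Theta_h>0)=\infty$, then $\sigma_p^2<\sigma^2$ for all sufficiently small $p$.*

For independent data $\sigma_p^2=1/(1-p)$, so trimming has a price. In contrast, both models of Example 2.2 satisfy the last condition of the theorem. For them, a lightly trimmed estimator has a strictly larger two-sided error exponent than the Hill estimator at every scale covered by Theorem 3.2. We do not identify the constants in the bounds of order $k$.

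**Example 4.2** In the ARMAX model, $\sigma^2(1,\lambda)=2\lambda/(1-\lambda)$. The choice $p=\lambda$ gives $\sigma_p^2=1/(1-\lambda)$, against $\sigma^2=(1+\lambda)/(1-\lambda)$. A fixed relative overestimation $\varepsilon$ has probability
$$\exp\big\{-(1+o(1))\sqrt{2k\varepsilon\log(1/\lambda)}\big\}$$
for $\hat\gamma_n$. For $\hat\gamma_{n,p}$ it has probability at most $e^{-bk}$, for some $b>0$ and all large $n$.

## 5 Proofs

The letters $C$ and $b$ denote positive constants that may change from line to line. Put $u=n/k$, $I=\kappa^2/4$ and
$$
\zeta_i=\gamma^{-1}\log\{(X_i^{(n)}\vee1)/V(u)\},\qquad L_i^\circ=\log\{c(i/n)Z_i/u\}.
$$
For large $n$,
$$
\zeta_i\vee L_i^\circ\ge-0.6\quad\Longrightarrow\quad|\zeta_i-L_i^\circ|\le C\Delta(u/2)(1+|L_i^\circ|).\tag{5.1}
$$
Indeed, if $X_i^{(n)}=V(ue^y)$ with $y\ge-\log2$, then (C2) gives $|L_i^\circ-y|\le\Delta(u/2)$ and, by telescoping, $|\zeta_i-y|\le\gamma^{-1}\Delta(u/2)(1+|y|)$. For smaller observations, both $\zeta_i$ and $L_i^\circ$ are at most $-\log2+o(1)$.

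We also use two consequences of (C4). For every $\theta\in(0,1)$ there are $C$ and $\rho<1$ such that, for $w\in\mathcal A$, $m\ge0$ and large $x$,
$$
E_wv_m^\theta\le C\{\rho^mv(w)^\theta+1\},\qquad E[(v_0/x)^\theta\mid Z_0>x]\le C.\tag{5.2}
$$
For the first, (C4) gives $E_wv_M^\theta\le\frac12v(w)^\theta+C$ for some $M$, and this can be iterated. The second follows from $z\le v$ and the tail bound on $v(\xi_0)$.

**Proof of Proposition 2.1** Condition on $Z_0>x$ and let $x\to\infty$. Along subsequences, $(Z_h/x)_h$ and $(\tau_j,v_j/x)_j$ converge jointly in law to $(Y_h)_h$ and some $(\tau_j^*,v_j^*)_j$. We have $Y_h=0$ unless $h$ is one of the $\tau_j^*$.

By the tightness in (C4)(i), $Y_{\tau_j^*}=0$ implies $v_j^*=0$, which in turn implies $v_{j+1}^*=0$ and $Y_{\tau_{j+1}^*}=0$. Hence $Z_{\tau_m}/x$ converges in law to $Y_0\Theta_{(m)}$. By (5.2), the moments of order $\theta<1$ converge to $E[\Theta_{(m)}^\theta]/(1-\theta)$. The upper bound now follows from $Z_{\tau_m}\le v_m$, (C4)(ii) and (5.2).

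For the lower bound, choose $l$ with $\liminf_{v(w)\to\infty}E_w(v_l/v_0)^\theta>0$. Uniform integrability and the tightness of $v_l/Z_{\tau_l}$ give $E_w(Z_{\tau_l}/v_0)^\theta\ge b$ whenever $v(w)$ exceeds some $x_0$. Therefore
$$
E[(Z_{\tau_{m+l}}/x)^\theta\mid Z_0>x]\ge b\Big\{\inf_{v(w)>x}E_w(v_m/v_0)^\theta-(x_0/x)^\theta\Big\}.
$$
Let $x\to\infty$ and apply (C4)(ii). ∎

**Proof of (C4) in Example 2.2(b)** Let $\xi_t\in\mathcal A$ mean $e_t>0$, and put $v(\xi_t)=CH_{t+1}^{\alpha/2}$. We have $Z_t\asymp(1+W_t^+)^\alpha$ and, since all coefficients are positive,
$$a_0+a_1W_t^2\le H_{t+1}\le C(1+e_t^2)H_t.$$
This gives $z\le v$ and the tightness of $v_1/Z_{\tau_1}$. The variable $\tau_1$ is geometric.

Set the coefficients beyond the orders equal to zero. Let $G(j,j)=1$, $G(t,j)=0$ for $t<j$, and
$$G(t,j)=\sum_{i\ge1}(a_ie_{t-i}^2+b_i)G(t-i,j),\qquad t>j.$$
Then $G(t,1)\ge G(t,j)G(j,1)\ge b_1^{j-1}G(t,j)$. Apart from $H_1$ itself, the initial state enters the linear recursion for $H_t$ through at most $d_1\vee d_2$ inputs, each at most $CH_1$. With $G_t=G(t+1,1)$, we obtain
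$$
H_1G_t\le H_{t+1}\le CH_1G_t+H_t^\circ,\qquad H_t^\circ=a_0\sum_{j=2}^{t+1}G(t+1,j).
$$
In the same way, $G_tG'\le G_{t+t'}\le CG_tG'$, where $G'=G(t+t'+1,t+1)$ is independent of $G_t$ and distributed as $G_{t'}$.

Let $s=\alpha\theta/2$. The stationary solution satisfies $H_1\ge a_0\sum_{t\ge0}G(1,1-t)$ and $EH_1^s<\infty$. Hence $EG_t^s\to0$ by dominated convergence, and the decay is exponential by submultiplicativity.

The sequence $EG_{\tau_m}^s$ is supermultiplicative and at most $\sum_{t\ge m}EG_t^s$. It therefore has an exponential rate $\Lambda(\theta)\in(-\infty,0)$. Also $E(H^\circ_{\tau_m})^s<\infty$ by Hölder's inequality, because $H_t^\circ$ is dominated by the stationary $H_{t+1}$ and $\tau_m$ has exponential tails. This proves (C4).

For GARCH(1,1), $e^{\Lambda(\theta)}=\sum_{t\ge1}\{E(a_1e_1^2+b_1)^s/2\}^t$, which gives the formula for $\kappa$. ∎

**Proof of Proposition 3.1** Fix $m$ and put $H=4k(1+\varepsilon)/m$. By (C1), there are $m$ fixed time points at which all $Z_i$ exceed $ue^H$ with probability at least $be^{-H}/u=e^{-H-o(k)}$.

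If more than $k$ of $Z_1,\dots,Z_n$ exceed $ue^{2H/3}$, then two of them are at least $k$ apart. This has probability at most $k^2e^{-4H/3}+n\beta(k)$, which is exponentially smaller than $e^{-H}$ when $m$ is large.

If the first event occurs and the second does not, (5.1) yields
$$k\hat\gamma_n/\gamma\ge(1-o(1))mH/3>k(1+\varepsilon).$$
The limit inferior in question is thus at least $-4(1+\varepsilon)/m$. Let $m\to\infty$. ∎

**Proof of Theorem 3.2** The notation introduced here is also used for Theorem 4.1 and in the lemmas below. We allow $p=0$, with $\hat\gamma_{n,0}=\hat\gamma_n$ and $\sigma_0^2=\sigma^2$.

*Notation.* By Lemma 5.1, time can be split into a delay $\mathcal I_0=(0,T_0]$ and cycles $\mathcal I_j=(T_{j-1},T_j]$, $j\ge1$, on which the values $Z_i\vee z_0$ form i.i.d. pieces. The cycle lengths $\ell_j$ have mean $\mu$. Let $\mathcal F_j$ be generated by the pieces $0,\dots,j$.

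For a set $\mathcal I$ of time points, put
$$
A_x(\mathcal I)=\sum_{i\in\mathcal I}\log^+(Z_i/x),\qquad N_x(\mathcal I)=\sum_{i\in\mathcal I}1(Z_i>x).
$$
Write $A_j$ and $N_j$ for these quantities when $\mathcal I=\mathcal I_j$ and $x=u/(e\|c\|_\infty)$.

We freeze the scedasis at the start of each cycle. Let $c_0=c(0)$, $c_j=c(T_{j-1}/n)1(T_{j-1}<n)$, and $L_i=\log(c_jZ_i/u)$ for $i\in\mathcal I_j$. Finally, put
$$
\psi_0(y)=(y-1)1(y>0),\qquad\psi_p(y)=\psi_0(y)-\psi_0(y+\log p),\qquad\Psi_n=\sum_{i=1}^n\psi_p(L_i).
$$

Let $r_n\to\infty$ be a sequence, specified below, with $r_n=o(k)$ and $r_n\le k\varepsilon_n^2$. Call events $E_n$ *negligible* if $r_n^{-1}\log P(E_n)\to-\infty$. Set
$$
s_n=(r_n/k)^{1/2}\le\varepsilon_n,\qquad\delta_n=s_n\{(k/n)\vee(1/r_n)\}^{1/4}=o(s_n).
$$
Since $k=O(n/\log n)$, we have $n\delta_n^2/(r_n+\log n)\to\infty$. Let $\Omega_n$ be the event
$$
T_0\vee\max_{j\le n}\ell_j\le n\delta_n^2,\qquad\Big|\sum_{j=1}^nc_j(\ell_j-\mu)\Big|\le n\delta_n,\qquad\max_{0\le j\le n}N_j\le(kr_n^3)^{1/4}.
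$$
By Lemmas 5.1 and 5.2 and Chernoff's bound for martingales,
$$P(\Omega_n^c)\le Cn\exp(-bn\delta_n^2)+Ck\exp\{-b(kr_n^3)^{1/4}\},$$
so $\Omega_n^c$ is negligible. On $\Omega_n$, the Hölder continuity of $c$ gives
$$
\max_{i\le n}|L_i-L_i^\circ|\le C\delta_n,\qquad\sum_{j=1}^n\frac{\mu c_j}u=k\{1+O(\delta_n)\},\qquad\max_{0\le j\le n}N_j=o(ks_n).\tag{5.3}
$$

For $\vartheta>0$, the ratio $J_k(\vartheta\varepsilon)/J_k(\varepsilon)$ lies between $\vartheta^2$ and $\vartheta^{1/2}$. By Lemma 5.6, it therefore suffices to prove our assertions with $\Psi_n/\{(1-p)k\}$ in place of $\hat\gamma_{n,p}/\gamma-1$.

Now let $p=0$, write $\varepsilon=\varepsilon_n$, and define
$$
D_j=\sqrt k\wedge\sum_{i\in\mathcal I_j}\psi_0(L_i),\qquad S=\sum_{j=1}^nD_j,\qquad S^*=A_0+\sum_{j=1}^nA_j1(A_j>\sqrt k).\tag{5.4}
$$
The sum of $\psi_0(L_i)$ over any part of $\mathcal I_j$ lies in $[-N_j,A_j]$. Treating the delay and the last cycle in this way, we obtain on $\Omega_n$
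$$
S-o(ks_n)\le\Psi_n\le S+S^*+o(ks_n).\tag{5.5}
$$

*Upper bound in (3.2).* Take $r_n=(k\varepsilon^2)\wedge\sqrt{k\varepsilon}$. Then $J_k(\varepsilon)\asymp r_n\le k^{2/3}\varepsilon$. Fix $\kappa'<\kappa$ and a small $\eta$ with $1/\eta\in\mathbb N$.

By (5.5), on $\Omega_n\cap\{\Psi_n>k\varepsilon\}$ either $S^*\ge(1-2\eta)k\varepsilon$ or, for some $0\le l\le1/\eta-3$,
$$
S^*\ge l\eta k\varepsilon\quad\text{and}\quad S>k\varepsilon',\qquad\varepsilon'=\{1-(l+2)\eta\}\varepsilon .
$$
Apply Markov's inequality to (5.13) below. Take $\lambda_n=0$ in the first case and $\lambda_n=(\varepsilon'/\sigma^2)\wedge k^{-3/10}$ in the second.

If $\lambda_n=k^{-3/10}$, the probability is at most $C\exp(-k^{7/10}\eta\varepsilon/3)$, which is negligible. In all other cases it is at most
$$
C\exp\big\{-(1-o(1))(\kappa'/\kappa)J_k((1-2\eta)\varepsilon)\big\}.
$$
Let $\eta\downarrow0$ and $\kappa'\uparrow\kappa$.

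*Lower bound in (3.2).* Keep $r_n$ and fix $\eta>0$. Passing to subsequences, we have two cases.

- If $k^{1/3}\varepsilon$ is bounded, then $s_n\asymp\varepsilon$. Let $a$ attain the minimum in $J_k(\varepsilon)$, and put $\lambda_n=\{(1+\eta)\varepsilon-a\}/\sigma^2$.
- If $k^{1/3}\varepsilon\to\infty$, then $J_k(\varepsilon)\sim\kappa\sqrt{k\varepsilon}$. Put $a=(1+\eta)\varepsilon$ and $\lambda_n=0$.

Apply Lemma 5.3 with $x=u/\min c$. It yields $n_1=O(u+\sqrt{k\varepsilon})$ and an event $\mathcal B\in\mathcal F_{n_1}$ with
$$P(\mathcal B)\ge\exp\{-(\kappa+\eta)\sqrt{ka}\},$$
on which $A_x((0,n_1])\ge ka-O(1)$. If $ka$ is below the constant $a_0$ of that lemma, take $n_1=0$ and the whole space for $\mathcal B$.

On $\mathcal B\cap\Omega_n\cap\{T_{n_1}<n\}$,
$$
\Psi_n\ge ka-\sum_{j=0}^{n_1}N_j+\sum_{j>n_1}D_j-o(ks_n).
$$
By Lemmas 5.1 and 5.2, for every $\eta'>0$,
$$
P(T_{n_1}\ge n)\le Ce^{Cn_1-bn},\qquad P\Big(\sum_{j\le n_1}N_j>\eta'k\varepsilon\Big)\le Ce^{Cn_1/u-b\eta'k\varepsilon}.
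$$
Both events are negligible. Under the measure $Q_n$ of Lemma 5.5(ii), we thus have
$$\Psi_n\ge k(a+\lambda_n\sigma^2)-o_{Q_n}(k\varepsilon)=(1+\eta)k\varepsilon-o_{Q_n}(k\varepsilon).$$
That lemma gives
$$
\log P(\Psi_n>k\varepsilon)\ge-(\kappa+\eta)\sqrt{ka}-k\lambda_n^2\sigma^2/2-o(r_n)\ge-\{1+C\eta+o(1)\}J_k(\varepsilon).
$$

*Proof of (3.3).* Take $r_n=k\varepsilon^2$. The upper bound follows from the left inequality in (5.5) and from (5.13) with $\lambda_n=-\varepsilon/\sigma^2$.

For the lower bound, use Lemma 5.5(ii) with $n_1=0$, $\mathcal B$ the whole space and $\lambda_n=-(1+\eta)\varepsilon/\sigma^2$. Then $S^*=O_{Q_n}(1)$. The right inequality in (5.5) gives $Q_n(\Psi_n<-k\varepsilon)\to1$, and the claim follows as $\eta\downarrow0$. ∎

**Lemma 5.1** *Under (C3), there are a constant $z_0$ and, on an extended probability space, random times $0<T_0<T_1<\cdots$ with the following properties. The pieces $(Z_i\vee z_0)_{i\in\mathcal I_j}$, including their lengths, are independent for $j\ge0$ and identically distributed for $j\ge1$. The variables $T_0$ and $\ell_1$ have a finite exponential moment. For every measurable $f\ge0$ that depends on its arguments only through their maxima with $z_0$,*
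$$
E\sum_{i\in\mathcal I_1}f(Z_i,\dots,Z_{i+q})=\mu\,Ef(Z_0,\dots,Z_q).\tag{5.6}
$$

**Proof** Let $\pi$ be the stationary law and $P$ the transition kernel. Geometric $\beta$-mixing of a stationary chain is equivalent to geometric ergodicity (Bradley 2005, Theorem 3.7). By Roberts and Rosenthal (1997, Proposition 2.1), on an absorbing set of full measure there is then a function $g\ge1$ with $\pi g<\infty$ and
$$\sup_{|f|\le g}|P^mf(w)-\pi f|\le C\rho^mg(w)$$
for some $\rho<1$.

Put $R=100\,\pi g$ and choose $m$ with $C\rho^mR\le0.01$. Choose $z_0$ so that
$$\mathcal S=\{w:\ g(w)\le R,\ P_w(\max\nolimits_{1\le i\le m}Z_i>z_0)\le0.01\}$$
has $\pi(\mathcal S)\ge0.98$.

The kernel $K(w,\cdot)=P_w(\xi_m\in\cdot,\ \max_{1\le i\le m}Z_i\le z_0)$ satisfies $K(w,\cdot)\ge\pi(\cdot)-0.02$ on $\mathcal S$. Hence $K(w,dy)\ge f(w,y)\pi(dy)$ for a jointly measurable $f$ with values in $[0,1]$ such that $\int f(w,y)\pi(dy)\ge0.98$ on $\mathcal S$. By Fubini's theorem, $\mathcal D=\{y:\int f(w,y)\pi(dw)\ge\frac12\}$ has $\pi(\mathcal D)\ge0.9$. Using $ff'\ge f+f'-1$, we obtain
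$$
K^2(w,\cdot)\ge0.48\,\pi(\cdot\cap\mathcal D),\qquad w\in\mathcal S .
$$

Apply the splitting technique of Nummelin (1978) to the $2m$-skeleton with this minorization. At a regeneration time $T$, the state is drawn afresh from $\pi(\cdot\mid\mathcal D)$. The connecting path satisfies $Z_i\le z_0$ for $T-2m<i\le T$, so it leaves no trace in $Z_i\vee z_0$. This gives the independence.

From $\{g\le R\}$, a regeneration occurs within two skeleton steps with probability at least some $\delta>0$. Also $P^{4m}g\le0.02\,(g\vee R)$. Consequently, the kernel of two skeleton steps without regeneration contracts the function $1+\delta g/(2R)$ by a factor less than one. The exponential moments follow, since $\pi g<\infty$.

For bounded $f$, (5.6) follows from stationarity and the law of large numbers along cycles. Monotone convergence gives the general case. ∎

**Lemma 5.2** *Assume (C3) and (C4), and let $0<\kappa'<\kappa$. There are $b,C,x_0>0$ such that $R_x(\mathcal I)=\kappa'\sqrt{A_x(\mathcal I)}+bN_x(\mathcal I)$ satisfies, for $x\ge x_0$ and $q\ge0$,*
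$$
E\big[e^{R_x([0,q])}\mid Z_0>x\big]\le Ce^{q/\sqrt x},\tag{5.7}
$$
$$
E\big[e^{R_x(\mathcal I_1)};\,N_x(\mathcal I_1)\ge1\big]\le C/x,\qquad Ee^{R_x(\mathcal I_0)}\le C.\tag{5.8}
$$

**Proof** *One excursion.* For an integer $G>4$, let $\tilde\Lambda$ interpolate linearly between $\tilde\Lambda(0)=0$ and the values $\tilde\Lambda(g/G)=\Lambda(g/G)+1/G$, $1\le g<G$. Put $\bar\theta=1-2/G$. By bounded convergence, we can choose $G$ such that
$$
I':=-\int_0^1\tilde\Lambda(\bar\theta s)\,ds>\frac{\kappa'^2}{4\bar\theta}.
$$
By (C4)(ii) and convexity in $\theta$, there are $M$ and $x_1$ such that
$$
\log E_w(v_M/v_0)^\theta\le M\tilde\Lambda(\theta),\qquad0\le\theta\le1-1/G,\quad v(w)>x_1 .
$$

Let $v(w)>x'\ge x_1$. Put $y_m=\log(v_m/x')$, $T=\min\{m:y_m\le0\}$ and $A=\sum_{m<T}y_m$. For $t\ge1$ and $\theta_m=\bar\theta(1-m/t)$, summation by parts gives
$$
\frac{\bar\theta}t\sum_{m<t}y_m=\bar\theta y_0+\sum_{m=1}^{t-1}\theta_m(y_m-y_{m-1}).
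$$
Split the last sum into blocks of length $M$. The block $(s,s+M]$ contributes
$$
\theta_{s+M}(y_{s+M}-y_s)+\frac{\bar\theta}t\sum_{m=s+1}^{s+M-1}(y_m-y_s).
$$
Exponentiate and apply Hölder's inequality, with exponent $\{1-(M-1)/t\}^{-1}$ for the first term and exponent $t$ for each of the others. On $\{y_s>0\}$ and for large $t$, the conditional expectation given the past is then at most $\exp\{M\tilde\Lambda(\theta_{s+M})+O(1/t)\}$.

An incomplete last block, or a bounded $t$, costs a constant factor by (C4)(i). Multiplying over the blocks, we get
$$
E_w\Big[\exp\Big(\frac{\bar\theta}t\sum_{m<t}y_m\Big);\,T\ge t\Big]\le Ce^{\bar\theta y_0-I't}.
$$
In particular, $T<\infty$ almost surely. Since $\kappa'\sqrt A\le\bar\theta A/t+\kappa'^2t/(4\bar\theta)$, summation over the events $\{T=t\}$ yields, for small $b$,
$$
E_w\exp(\kappa'\sqrt A+bT)\le C_1\{v(w)/x'\}^{\bar\theta}.\tag{5.9}
$$

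*Several excursions.* Let $x'=x/D$, with $D>1$ to be chosen. An excursion starts when $v_m>x$ and ends when next $v_m\le x'$. Let $\varrho$ be the waiting time for the next start, from a state with $v(w)\le x'$. Fix $\theta\in(\bar\theta,1)$. By (5.2) and because $\theta>1/2$, for large $x$,
$$
E_w\big[e^{-\varrho/\sqrt x}(v_\varrho/x')^{\bar\theta};\,\varrho<\infty\big]\le D^{\bar\theta-\theta}\sum_{m\ge1}e^{-m/\sqrt x}E_w(v_m/x')^\theta\le C_2D^{\bar\theta-\theta},
$$
where $C_2$ does not depend on $D$. Choose $D$ with $C_1C_2D^{\bar\theta-\theta}\le1/2$.

Let $\mathcal E_j$ be the exponential in (5.9) for the $j$th excursion, and let $\varrho_j$ be the preceding waiting time. Every exceedance of $x$ by $Z$ in $[0,q]$ belongs to an excursion starting at an index $m\le q$. By subadditivity of the square root, on $\{Z_0>x\}$,
$$
e^{R_x([0,q])-q/\sqrt x}\le\sum_{l\ge1}\mathcal E_1\prod_{j=2}^le^{-\varrho_j/\sqrt x}\mathcal E_j .
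$$
Given $\xi_0$, the right side has expectation at most $2C_1(Dv_0/x)^{\bar\theta}$. Now (5.2) gives (5.7).

*Cycles.* Consider the first exceedance in $\mathcal I_1$. By (5.6) and (5.7),
$$E[e^{R_x(\mathcal I_1)};\,N_x(\mathcal I_1)\ge1,\ \ell_1\le q]\le Cx^{-1}e^{q/\sqrt x}.$$
For $\vartheta<1$, Hölder's inequality therefore bounds $E[e^{\vartheta R_x(\mathcal I_1)};N_x(\mathcal I_1)\ge1]$ by
$$
C/x+\sum_{q>\sqrt x}(Ce^{q/\sqrt x})^\vartheta P(\ell_1=q)^{1-\vartheta}=O(1/x).
$$
Since $\kappa'<\kappa$ was arbitrary, the factor $\vartheta$ can be absorbed in $\kappa'$ and $b$. For the delay, a union bound over the time of the first exceedance replaces (5.6). This adds a factor $q$, which is harmless for the second bound in (5.8). ∎

**Lemma 5.3** *Assume (C3) and (C4). For every $\eta>0$ there are $K,x_0,a_0$ such that, for $x\ge x_0$ and $a\ge a_0$,*
$$
P\big\{A_x\big((0,K(x+\sqrt a)]\big)\ge a\big\}\ge e^{-(\kappa+\eta)\sqrt a}.
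$$

**Proof** *One block.* Let $\Lambda$ be differentiable at $\theta$. Put $\Lambda^*(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ and fix $\eta'>0$.

Apply (C4)(ii) at $\theta$ and at $\theta\pm h$ for a small $h$. It shows that the event $|\log(v_M/v_0)-M\Lambda'(\theta)|>M\eta'$ contributes at most half of $E_w(v_M/v_0)^\theta$, provided first $M$ and then $v(w)$ is large. Its complement thus has probability at least $\exp\{-M(\Lambda^*(\theta)+2\eta')\}$.

By (C4)(i), $\tau_M$ and the ratios $v_M/Z_{\tau_m}$, $1\le m\le M$, are uniformly tight. Hence, for every large $M$, there are $\delta,H,x_0>0$ such that, for $v(w)\ge x_0$,
$$
P_w\Big\{v_M\ge v_0e^{M(\Lambda'(\theta)-\eta')},\ \min_{1\le m\le M}Z_{\tau_m}\ge\delta v_0,\ \tau_M\le H\Big\}\ge e^{-M(\Lambda^*(\theta)+3\eta')}.\tag{5.10}
$$

*The path.* Divide $[\eta_0,1-\eta_0]$ into $G$ intervals of length $d$. Pick in each a point of differentiability, ordered as $\theta_1>\dots>\theta_G$. Let $f$ be the polygon on $[0,Gd]$ that starts at $f(0)=-\Lambda(1-\eta_0)$ and has successive slopes $\Lambda'(\theta_g)-\eta'$. Define its cost by
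$$\mathrm{cost}(f)=f(0)+d\sum_{g=1}^G\{\Lambda^*(\theta_g)+3\eta'\}.$$

As $G\to\infty$ and $\eta'\to0$, the polygon converges uniformly to the positive function $s\mapsto-\Lambda(1-\eta_0-s)$. Its integral tends to $I_0=-\int_{\eta_0}^{1-\eta_0}\Lambda$. By partial integration, its cost tends to
$$2I_0-\eta_0\{\Lambda(\eta_0)+\Lambda(1-\eta_0)\}.$$
Since $\Lambda$ is bounded and $2I/\sqrt I=\kappa$, we can fix $\eta_0,G,\eta'$ such that $f>0$ and $\mathrm{cost}(f)<(\kappa+\eta)(\int f)^{1/2}$.

Choose $M,\delta,H,x_0$ for which (5.10) holds at all $\theta_g$. Let $t$ be a multiple of $M/d$, and suppose that $v(w)\ge\tilde x:=xe^{tf(0)}$. Apply (5.10) $td/M$ times for each of $\theta_1,\dots,\theta_G$ in turn. On the resulting event, $\log(v_m/x)\ge tf(m/t)>0$ at all block ends, so each application is legitimate. Thus, with probability at least $\exp[-t\{\mathrm{cost}(f)-f(0)\}]$,
$$
A_x((0,Ht])\ge t^2\textstyle\int f-Ct .
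$$

*The start.* By (5.6), $EN_{\tilde x}(\mathcal I_1)=\mu/\tilde x$. By (5.8), the second moment is $O(1/\tilde x)$. A cycle therefore exceeds $\tilde x$ with probability at least $b/\tilde x$, and one of the first $\lceil x\rceil$ cycles does so with probability at least $be^{-tf(0)}$. For large $K'$, Chernoff's bound makes $P\{T_{\lceil x\rceil}>K'(x+t)\}$ less than half of this.

Apply the strong Markov property of $\xi$ at the first exceedance of $\tilde x$. Choosing $t=(a/\int f)^{1/2}+O(1)$ completes the proof. ∎

For the next two lemmas, call $(\varphi_n,\lambda_n)$ *admissible* if $\lambda_n\to0$ and one of the following holds.

(a) The $\varphi_n$ are uniformly bounded and vanish on $[-\infty,-1]$. Further, $\varphi_n(y_n)\to\varphi(y)$ whenever $y_n\to y\in\mathbb R$ and $y$ is outside a fixed finite set. In this case $D_j=\sum_{i\in\mathcal I_j}\varphi_n(L_i)$.

(b) We have $\varphi_n=\varphi=\psi_0$ and the one-sided bound $\lambda_n\le Ck^{-3/10}$. In this case $D_j$ is given by (5.4).

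Put $m_n=\int\varphi_n(y)e^{-y}dy$, which vanishes for $\varphi_n=\psi_p$, and
$$
\Gamma(\varphi)=\int\Big\{\varphi(y)^2+2\sum_{h\ge1}E[\varphi(y)\varphi(y+\log\Theta_h)]\Big\}e^{-y}dy .
$$

**Lemma 5.4** *Assume (C0)–(C4) and let $(\varphi_n,\lambda_n)$ be admissible. The series in $\Gamma(\varphi)$ converges absolutely and, uniformly in $j\ge1$ and in the past,*
$$
\log E[e^{\lambda_nD_j}\mid\mathcal F_{j-1}]=\frac{\mu c_j}u\Big[\lambda_n\{m_n+O(1/k)\}+\frac{\lambda_n^2}2\{\Gamma(\varphi)+o(1)\}\Big].\tag{5.11}
$$
*Under the conditional law tilted by $e^{\lambda_nD_j}$, the variable $D_j$ has mean*
$$\frac{\mu c_j}u\big[m_n+O(1/k)+\lambda_n\{\Gamma(\varphi)+o(1)\}\big]$$
*and second moment $O(1/u)$, and $\{A_j>\sqrt k\}$ has probability $O(u^{-1}e^{-bk^{1/4}})$. Moreover, $\Gamma(\psi_p)=(1-p)^2\sigma_p^2>0$.*

**Proof** We may assume $c_j>0$. Put $x=u/c_j$, $\phi_i=\varphi_n(\log(Z_i/x))$ and $D=\sum_{i\in\mathcal I_1}\phi_i$. By (5.6), $ED=\mu m_n/x$.

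We have $\sum_{\mathcal I_1}|\phi_i|\le C(A_1+N_1)$, and every moment of this bound is $O(1/u)$ by (5.8). With $q=\lfloor\sqrt x\rfloor$, (5.6) gives
$$
ED^2=\mu E\Big[\phi_0^2+2\sum_{h=1}^q\phi_0\phi_h\Big]+o(1/u).
$$
Indeed, pairs in one cycle at distance above $q$ contribute at most $CE[(A_1+N_1)^2;\ell_1>q]$. Pairs in different cycles contribute $O(q/u^2)$, by independence.

Condition on $Z_0>x/e$. By (5.7), all moments of $\sum_{h\le q}|\phi_h|$ are bounded. By (5.2) with $\theta=3/4$, for any $M$, the probability that $Z_h>x/e$ for some $h\in(H,q]$ is at most
$$
\sup_wP_w(\tau_M>H)+C\rho^M+Cqx^{-3/4}.
$$
So the lags above a large $H$ contribute arbitrarily little. For fixed lags we use (C1) and the extended continuous mapping theorem, which applies because $Y_0$ has a density and is independent of $(\Theta_h)$. Hence $xED^2\to\mu\Gamma(\varphi)$. Absolute convergence of the series follows from Fatou's lemma.

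In case (b), truncation at $\sqrt k$ changes the first two moments by $O(u^{-1}e^{-bk^{1/4}})$, by (5.8). In both cases
$$
\lambda_nD_j\le o(1)\big(\sqrt{A_j}+N_j\big).\tag{5.12}
$$
In case (b) this holds because $-N_j\le D_j\le k^{1/4}\sqrt{A_j}$. By (5.8), the conditional expectation of $|D_j|^3e^{(\lambda_nD_j)^+}$ is therefore $O(1/u)$. Taylor's formula gives (5.11) and the statements on the tilted moments. The statement on $A_j$ follows from (5.8) and (5.12).

Finally, for all real $a$ and $a'$,
$$
\int\psi_0(y-a)\psi_0(y-a')e^{-y}dy=e^{-(a\vee a')}=\int1(y>a)1(y>a')e^{-y}dy .
$$
Thus $\Gamma(\psi_p)=\Gamma(1_{(0,-\log p]})=\sigma^2-2\sigma^2(1,p)+p\sigma^2$, and this is at least $1-p$. ∎

**Lemma 5.5** *Work under the assumptions of Theorem 3.2, and let $(\varphi_n,\lambda_n)$ be admissible.*

*(i) In case (b), for $\kappa'<\kappa$,*
$$
E\big[\exp(\lambda_nS+\kappa'\sqrt{S^*});\,\Omega_n\big]\le C\exp\{k\lambda_n^2(\sigma^2+o(1))/2\}.\tag{5.13}
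$$
*In case (a), for $x>0$,*
$$
\limsup\frac1{r_n}\log P\Big\{\Big|\sum_{i\le n}\varphi_n(L_i)-km_n\Big|>xks_n\Big\}\le-\frac{x^2}{2\Gamma(\varphi)},\tag{5.14}
$$
*where the right side is $-\infty$ if $\Gamma(\varphi)=0$.*

*(ii) Let $\varphi_n=\psi_p$, $\lambda_n=O(s_n)$ and $n_1=o(n)$. Let $\mathcal B\in\mathcal F_{n_1}$ satisfy $P(\mathcal B)\ge e^{-Cr_n}$. There are probability measures $Q_n$, equal to $P(\cdot\mid\mathcal B)$ on $\mathcal F_{n_1}$, under which negligible events and the event $\{\max_{n_1<j\le n}A_j>\sqrt k\}$ have probability tending to zero, and*
$$
\sum_{j>n_1}D_j=k\lambda_n\Gamma(\psi_p)+o_{Q_n}(ks_n).
$$
*If $Q_n(E_n)\to1$, then $P(E_n)\ge P(\mathcal B)\exp\{-k\lambda_n^2\Gamma(\psi_p)/2-o(r_n)\}$.*

**Proof** (i) The product $\prod_{j\le n}e^{\lambda_nD_j}/E[e^{\lambda_nD_j}\mid\mathcal F_{j-1}]$ has mean one. On $\Omega_n$, its denominator is evaluated by (5.11) and (5.3).

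In case (a), the sum in (5.14) differs from $\sum_jD_j$ by $o(ks_n)$ on $\Omega_n$. Markov's inequality with $\lambda_n=\pm ts_n$ bounds the left side of (5.14) by $-tx+t^2\Gamma(\varphi)/2$. Optimize over $t>0$.

In case (b), use
$$\sqrt{S^*}\le\sqrt{A_0}+\sum_{j=1}^n\sqrt{A_j}\,1(A_j>\sqrt k).$$
By (5.8) and (5.12), adding $\kappa'\sqrt{A_j}1(A_j>\sqrt k)$ to $\lambda_nD_j$ changes (5.11) by $O(u^{-1}e^{-bk^{1/4}})$. These changes sum to $o(1)$. The delay contributes a constant factor, by (5.8).

(ii) Define
$$
\frac{dQ_n}{dP}=\frac{1_{\mathcal B}}{P(\mathcal B)}\prod_{j=n_1+1}^n\frac{e^{\lambda_nD_j}}{E[e^{\lambda_nD_j}\mid\mathcal F_{j-1}]}.
$$
By (5.11) for $\lambda_n$ and $2\lambda_n$, this density has second moment $e^{O(r_n)}$. The Cauchy–Schwarz inequality shows that negligible events, among them $\Omega_n^c$, have vanishing $Q_n$-probability.

The claim on $\max A_j$ follows from Lemma 5.4 and a union bound. Under $Q_n$, the martingale part of $\sum_{j>n_1}D_j$ has variance $O(k)=o(k^2s_n^2)$. On $\Omega_n$, its compensator is $k\lambda_n\Gamma(\psi_p)+o(ks_n)$. Consequently
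$$
\log\frac{dQ_n}{dP}=-\log P(\mathcal B)+k\lambda_n^2\Gamma(\psi_p)/2+o_{Q_n}(r_n),
$$
which gives the last assertion. ∎

**Lemma 5.6** *Under the assumptions of Theorem 3.2, for $p\in[0,1)$ and $\eta>0$, the event*
$$
\big|(k-k_0)(\hat\gamma_{n,p}/\gamma-1)-\Psi_n\big|>\eta(k\varepsilon_n+|\Psi_n|)
$$
*is negligible.*

**Proof** Work on $\Omega_n$. By (5.1), (5.3) and (3.1), there is $d_n=o(\varepsilon_n)$ such that, for all $i\le n$ and all $t$ in a fixed compact subset of $[-\frac14,\infty)$,
$$
1(L_i>t+d_n)\le1(\zeta_i>t)\le1(\zeta_i\ge t)\le1(L_i>t-d_n),
$$
$$
(1-d_n)(L_i-t-d_n)^+\le(\zeta_i-t)^+\le(1+d_n)(L_i-t+d_n)^+ .
$$
Put $\mathcal N(y)=\sum_{i\le n}1(L_i>y)$ and $h=\eta's_n+d_n$, with $\eta'>0$ fixed. Let $\hat t$ be the $(k+1)$th largest $\zeta_i$.

If $|\hat t|>Ks_n+h$, then $\mathcal N(Ks_n)>k$ or $\mathcal N(-Ks_n)\le k$. By (5.14), this has probability at most $e^{-bK^2r_n}$ for large $n$, with $b$ independent of $K$.

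Otherwise $|\hat t-t|\le h$ for one of at most $2K/\eta'+5$ points $t\in h\mathbb Z$, and then
$$\mathcal N(t+2h)\le k\le\mathcal N(t-2h).$$
Define
$$
\varphi_t^\pm(y)=(y-t\pm2h)^+-1(y>t\pm2h).
$$
For $p=0$ we have $k\hat\gamma_n/\gamma=\sum_i(\zeta_i-\hat t)^+$, and hence
$$
(1-d_n)\Big\{k+\sum_{i\le n}\varphi_t^-(L_i)\Big\}\le\frac{k\hat\gamma_n}\gamma\le(1+d_n)\Big\{k+\sum_{i\le n}\varphi_t^+(L_i)\Big\}.
$$

The functions $\varphi_t^\pm-\psi_0$ are of type (a), with limit zero and $|m_n|\le5h$. By (5.14), outside a negligible event all the finitely many sums above differ from $\Psi_n$ by at most $6kh$. Taking $\eta'$ small and letting $K\to\infty$ proves the claim for $p=0$.

For $p>0$, localize the $(k_0+1)$th largest value $\hat t'$ in the same way, at a grid point $t'$ near $-\log p$. Then
$$(k-k_0)\hat\gamma_{n,p}/\gamma=\int_{\hat t}^{\hat t'}\sum_{i\le n}1(\zeta_i>y)\,dy$$
lies between the integrals of $\mathcal N$ over $[t+2h,t'-2h]$ and over $[t-2h,t'+2h]$. Therefore $(k-k_0)(\hat\gamma_{n,p}/\gamma-1)$ lies between
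$$\sum_{i\le n}(\varphi_t^--\varphi_{t'}^+)(L_i)\quad\text{and}\quad\sum_{i\le n}(\varphi_t^+-\varphi_{t'}^-)(L_i).$$
Both functions differ from $\psi_p$ by functions of type (a) with limit zero and $m_n=O(h)$. Conclude as before. ∎

**Proof of Corollary 3.3** A constant $\varepsilon$ satisfies (3.1), and $J_k(\varepsilon)\sim\kappa\sqrt{k\varepsilon}$. This gives the first claim in (a).

Suppose that $e_n=-k^{-1}\log P\{\hat\gamma_n<\gamma(1-\varepsilon)\}$ tends to zero along a subsequence. Choose $\varepsilon_n\to0$ satisfying (3.1) and $e_n=o(\varepsilon_n^2)$ along that subsequence. Since eventually $\varepsilon_n<\varepsilon$, this contradicts (3.3).

For (b), note that $J_k(xk^{-1/3})=k^{1/3}J_1(x)$. The point $a=0$ is a minimizer in $J_1(x)$ if and only if $x\le\kappa\sigma^2a^{-1/2}+a/2$ for all $a\in(0,x]$. Over $a>0$, the right side has minimum $x_c$, attained at $a=2x_c/3$. ∎

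**Proof of Theorem 4.1** Take $r_n=k\varepsilon_n^2$. By Lemma 5.6, it suffices to consider the events $\{\pm\Psi_n>(1-p)k\varepsilon_n\}$. The function $\psi_p$ is bounded, so (5.14) and Lemma 5.4 give the upper bound.

For the lower bound, apply Lemma 5.5(ii) with $n_1=0$, $\mathcal B$ the whole space and
$$\lambda_n=\pm(1+\eta)(1-p)\varepsilon_n/\Gamma(\psi_p).$$
Since $\Psi_n=\sum_jD_j+o(ks_n)$ on $\Omega_n$, the event in question has $Q_n$-probability tending to one. Let $\eta\downarrow0$.

The bound for fixed $\varepsilon$ follows by the subsequence argument in the proof of Corollary 3.3. Finally,
$$
(1-p)^2(\sigma_p^2-\sigma^2)=(3p-p^2)\sigma^2-2\sigma^2(1,p)\le p\Big\{3\sigma^2-2\sum_{h\ge1}P(\Theta_h>p)\Big\},
$$
and the last sum tends to infinity as $p\downarrow0$. ∎
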